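# Exact tail conditions for saddlepoint approximations in complete block designs with finite error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samonenko and Robinson approximated the permutation probability $\mathrm P(\Lambda\ge u^2/2)$ of a likelihood ratio like statistic for $b$ complete blocks of size $k$. Their relative error is $O(1/b)$ for $u\le u_0<\sqrt{2\log k}$, under conditions which require five moments. We find how long the tails can be before this rate is lost. Let $k\ge3$ be fixed, and let the errors be independent and identically distributed with a density, finite variance and tail $\bar F(x)=\mathbb P(|e|>x)$. At a fixed $u$ the rate holds in probability if and only if $\int_0^\infty x^4\bar F(x)^2dx<\infty$, so the critical tail index is $5/2$. When the integral diverges we obtain the sign and exact order of the error. For $u=r/\sqrt b$ with $r$ fixed and $k\ne6$, the rate holds if and only if $x^3\bar F(x)$ is bounded. It holds uniformly in $u\le u_0$ if and only if $x^4\bar F(x)$ is bounded.

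## 1. Introduction

Saddlepoint approximations to permutation distributions go back to Robinson (1982). Kolassa and Robinson (2011) treated multiparameter problems through a likelihood ratio like statistic, extending a formula of Robinson, Ronchetti and Young (2003) to variables without a density. Samonenko and Robinson (2015) constructed this statistic, $\Lambda$, for complete block designs. They gave approximations of Lugannani–Rice and Barndorff-Nielsen form, with relative error $O(1/b)$ for $b$ blocks.

Their simulations favour $\Lambda$ over the $F$-statistic when the errors have long tails. Their theorem, however, assumes condition (A3) of Kolassa and Robinson (2011), which bounds the standardized fifth moments of the blocks and fails when the errors have no fifth moment. The permutation distribution has finite support, so the approximations can be calculated whatever the tails may be. We ask how far the moment condition can be weakened.

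We answer this for a fixed number $k\ge3$ of treatments and errors with a density and finite variance. There are three critical tail indices. For exponentially small probabilities the index is $5/2$. For probabilities of constant order it is $3$, except when $k=6$, where the leading term of the error vanishes. For a bound uniform over the range of the original theorem it is $4$. In each case we give a necessary and sufficient condition, and for power tails below the critical index we give the exact order of the error.

The index $5/2$ comes from the geometry of the design. Exponential tilting by a vector $t$ normally assigns an outlier to one treatment, which removes its effect on the variance. This fails near the hyperplanes $t_j=t_l$, and for $k\ge3$ the level surfaces of the statistic cross these hyperplanes. We show that the fourth cumulant term, although large there, cancels on integration up to terms quadratic in the third cumulant. What remains has a definite sign, and it is of order $1/b$ just when the smaller of two independent absolute errors has a finite fifth moment.

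The results we know under weak moment conditions concern tests of a single parameter. Jing, Shao and Zhou (2004) obtained a saddlepoint approximation for Student's statistic with no moment conditions. Hu, Robinson and Wang (2012) bounded the relative error of a tail approximation for finite population sums in terms of the third moment. Niu, Ray Choudhury and Katsevich (2024) proved that the Lugannani–Rice formula has vanishing relative error for conditionally independent summands at cutoffs tending to zero, and Niu et al. (2024) gave a finite sample bound under a Bernstein condition. Wood (2000) showed that bootstrap relative errors depend sensitively on the tails of the sampled distribution. Characterizing a rate by a tail condition, through the leading term of the error, follows Ibragimov (1966) and Hall (1982) for the central limit theorem.

Section 2 gives the notation. Section 3 states three theorems, and Section 4 applies them to power tails. Section 5 develops an expansion of the error, which is used in Section 6 to prove the theorems.

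## 2. The statistic $\Lambda$ and its saddlepoint approximations

The observation on treatment $j$ in block $i$ is $\beta_i+\mu_j+e_{ij}$, for $i\le b$ and $j\le k$. We assume throughout that $k\ge3$ and $\mu_1,\dots,\mu_k$ are fixed, and that the $e_{ij}$ are independent and identically distributed with a density and finite variance. The symbols $\mathbb P$, $\mathbb E$, $O_p$ and $o_p$ refer to the errors, and limits are taken as $b\to\infty$. Put $\bar F(x)=\mathbb P(|e_{11}|>x)$ and $d=k-1$.

Let $H=\{x\in\mathbf R^k:\sum x_j=0\}$. Let $a_i\in H$ be the $i$th row, centred and arranged in decreasing order, and let $R_i$ be its range. Under the permutation distribution $\mathrm P$, the vectors $X_i$ are independent uniform rearrangements of the $a_i$, with average $\bar X$. For $t,x\in H$ define
$$
\kappa_i(t)=\log \mathrm E\,e^{t^TX_i},\qquad \kappa=\frac1b\sum_i\kappa_i,\qquad \Lambda(x)=\sup_t\{t^Tx-\kappa(t)\}.
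$$
Then $\Lambda(\bar X)$ is the statistic of Samonenko and Robinson (2015), written in symmetric coordinates. Put
$$
V(t)=\kappa''(t),\qquad K(t)=t^T\kappa'(t)-\kappa(t)=\Lambda(\kappa'(t)).
$$
By symmetry $V(0)=\sigma_b^2\,\mathrm{Id}$, where $\sigma_b^2\to\sigma^2=\mathbb E|a_1|^2/d$ almost surely.

Let $f(s)\propto s^{d-1}e^{-s^2/2}$ be the density of the chi distribution with $d$ degrees of freedom, and let $Q(r)=\int_r^\infty f$. The formal saddlepoint density of $\bar X$ at $x=\kappa'(t)$ is
$$
(b/2\pi)^{d/2}(\det V(t))^{-1/2}e^{-bK(t)}.\tag{1}
$$
It induces a density for $\sqrt{2b\Lambda}$, which we write as $f(s)G(s/\sqrt b)$. This $G$ is the spherical integral in Theorem 4 of Samonenko and Robinson (2015). With $r=u\sqrt b$, their approximations to $P(u)=\mathrm P(\Lambda(\bar X)\ge u^2/2)$ are
$$
P_{LR}(u)=Q(r)+\frac{f(r)}r\{G(u)-1\},\qquad P_{BN}(u)=Q\Big(\Big|r-\frac{\log G(u)}r\Big|\Big).
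$$
Let $\hat P$ be either of these. We study the relative error
$$
\mathcal E(u)=P(u)/\hat P(u)-1,\qquad 0<u\le u_0,
$$
where $u_0<\sqrt{2\log k}$ is fixed.

## 3. The order of the relative error

The error is governed by the block ranges, through
$$
D_b=\frac1{b^3}\sum_{i,i'=1}^b\min(R_i,R_{i'})^5,\qquad \ell_n=b^{-n/2}\sum_{i=1}^bR_i^n,\qquad M=\max_iR_i .
$$
The theorems hold under the assumptions of Section 2, for both choices of $\hat P$. We write $c$ and $C$ for positive nonrandom constants which do not depend on $b$ or $u$.

**Theorem 1.** *Let $0<u_*\le u_0$. With probability tending to one,*
$$
cD_b-C/b\ \le\ -\mathcal E(u)\ \le\ CD_b\qquad\text{for all }u\in[u_*,u_0].\tag{2}
$$
*For fixed $u\in(0,u_0]$, we have $\mathcal E(u)=O_p(1/b)$ if and only if*
$$
\int_0^\infty x^4\bar F(x)^2\,dx<\infty.\tag{3}
$$
*If (3) fails, then $b\,\mathcal E(u)\to-\infty$ in probability.*

**Theorem 2.** *For fixed $r>0$,*
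$$
\mathcal E(r/\sqrt b)=\frac{rf(r)}{Q(r)}\,\frac{6-k}{12k^3\sigma^6}\,\ell_6+o_p(\ell_6+b^{-3/2}).\tag{4}
$$
*If $k\ne6$, then $\mathcal E(r/\sqrt b)=O_p(1/b)$ if and only if $x^3\bar F(x)$ is bounded. If $k=6$, it is sufficient that $x^{8/3}\bar F(x)$ be bounded.*

**Theorem 3.** *Let $\mathcal E^*=\sup_{0<u\le u_0}|\mathcal E(u)|$. Then $\mathcal E^*=O_p(\ell_4)$. Along any sequence of values of $b$ for which $M/b^{1/4}\to\infty$ in probability, $\mathcal E^*\ge cM^4/b^2$ with probability tending to one. Further, $\mathcal E^*=O_p(1/b)$ if and only if $x^4\bar F(x)$ is bounded.*

*Remark.* Since $D_b\le M\ell_2^2/b$, finite variance alone gives an error $o_p(b^{-1/2})$ at fixed $u$. When (3) fails, both formulas overestimate the tail probability there. The bound (2) is uniform, so it also applies to the observed value of the statistic when the corresponding $u$ lies in $[u_*,u_0]$. We do not treat infinite variance, and we have not found the exact condition in Theorem 2 for $k=6$.

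## 4. Errors with power tails

We first record some facts which are also needed in Section 6. For large $x$,
$$
c\bar F(3x)\le\mathbb P(R_1>x)\le k\bar F(x/3),
$$
so each tail condition above may be stated equally for $R_1$. Let $N(x)=\#\{i:R_i>x\}$. Daniels (1945) showed that, for a sample from a continuous distribution and any $A\ge1$, the event that $N(x)\le Ab\,\mathbb P(R_1>x)$ for all $x$ has probability $1-1/A$. Hence, if $x^\alpha\bar F(x)$ is bounded,
$$
\sup_x x^\alpha N(x)=O_p(b),\qquad M=O_p(b^{1/\alpha}),\qquad \sum_iR_i^n=O_p(b^{n/\alpha})\quad(n>\alpha).\tag{5}
$$
If $x^\alpha\bar F(x)$ is unbounded, then
$$
M/b^{1/\alpha}\to\infty\quad\text{in probability along a subsequence.}\tag{6}
$$
To see this, take $x_m$ with $A_m=x_m^\alpha\mathbb P(R_1>x_m)\to\infty$, and $b=\lceil x_m^\alpha A_m^{-1/2}\rceil$.

Now suppose that $\bar F(x)\asymp x^{-\alpha}$ with $\alpha>2$, as for Student's distribution on $\alpha$ degrees of freedom. The theorems give Table 1. An exact order means that the ratio of the absolute error to the entry, and its reciprocal, are both $O_p(1)$. Above the critical index the error is $O_p(1/b)$.

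**Table 1.** Relative errors for tail index $\alpha>2$

| Range | Critical index | Exact order below it | At the critical index |
|---|---|---|---|
| $u$ fixed | $5/2$ | $b^{5/\alpha-3}$ | exactly $b^{-1}\log b$ |
| $u=r/\sqrt b$, $k\neq6$ | $3$ | $b^{6/\alpha-3}$ | exactly $b^{-1}$ |
| supremum over $u\le u_0$ | $4$ | $b^{4/\alpha-2}$ | $O_p(b^{-1})$ |

The last two rows follow from (5), since $M$ has exact order $b^{1/\alpha}$. For the first row use
$$
M^5\le b^3D_b=5\int_0^Mx^4N(x)^2\,dx.\tag{7}
$$
With (5), this gives all the bounds except the lower bound at $\alpha=5/2$. That follows by integrating over $1\le x\le b^{1/6}$, because $\sup_x|N(x)/b-\mathbb P(R_1>x)|=O_p(b^{-1/2})$.

For example, with errors from Student's distribution on three degrees of freedom, the relative error is $O_p(1/b)$ at each fixed $u$ and at each fixed $r$. Its supremum over $u$ nevertheless has exact order $b^{-2/3}$.

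## 5. An expansion of the error

Fix $u_1\in(u_0,\sqrt{2\log k})$ and put $r_1=u_1\sqrt b$. The quantities $P$ and $G$ are scale invariant, so we divide the data by $\sigma_b$ and take $V(0)=\mathrm{Id}$. This accounts for the factor $\sigma^{-6}$ in (4), and otherwise affects only constants.

Let $\mathrm P_t$ be the tilted distribution, under which $X_i$ has density $e^{t^Tx-\kappa_i(t)}$ relative to its original law. Put
$$
\phi_t(\xi)=\mathrm E_te^{ib\xi^T(\bar X-\kappa'(t))},\qquad \lambda_n(t)=b^{1-n/2}\kappa^{(n)}(t),\qquad m_n(t)=b^{-n/2}\sum_i\mathrm E_t|X_i-\kappa_i'(t)|^n .
$$
Then $|\lambda_n|\le Cm_n\le C\ell_n$. Brackets after a tensor denote contraction, so $\lambda_n[z^m]$ has $m$ of its arguments equal to $z$. Let $\gamma(t)=\min_{j\ne l}|t_j-t_l|$.

**Lemma 1.** *For $n\ge2$ and all $t$, both $\mathrm E_t|X_i-\kappa_i'(t)|^n$ and $|\kappa_i^{(n+1)}(t)[t]|$ are at most $C\min(R_i,1/\gamma(t))^n$.*

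*Proof.* By symmetry suppose $t_1\ge\dots\ge t_k$. Let $\mathbf n_p$ have entries $1$ and $-1$ in places $p$ and $p+1$, and zeros elsewhere. Put $\gamma_p(t)=t_p-t_{p+1}$. Any rearrangement $x$ of $a_i$ satisfies
$$
x=a_i-\sum_{p=1}^dy_p\mathbf n_p,\qquad y_p=\sum_{j\le p}(a_{ij}-x_j)\in[0,kR_i],\qquad \mathrm P_t(X_i=x)\le e^{-\sum_p\gamma_p(t)y_p}.\tag{8}
$$
There are $k!$ rearrangements, so $\mathrm E_t(\gamma_p(t)y_p)^n\le C$. This gives the first bound, and shows that $t^T(X_i-\kappa_i'(t))$ has bounded moments. The second bound follows by Hölder's inequality. $\square$

**Lemma 2.** *There are a constant $T$ and a sequence $\epsilon_b\to0$ such that, with probability tending to one:*

*(a) $\ell_2\le C$ and $M\le\epsilon_b\sqrt b$;*

*(b) $K(t)>u_1^2/2$ for $|t|\ge T$;*

*(c) $c\,\mathrm{Id}\le V(t)\le C\,\mathrm{Id}$ and $|\phi_t(\xi)|\le e^{-cb\min(|\xi|^2,1)}$, for $|t|\le T$ and $|\xi|\le b^6$.*

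*Proof.* We may argue before rescaling. Part (a) follows from finite variance.

For (b), $K$ is the average of the nonnegative terms $K_i(t)$, equal to $\log k!$ minus the entropy of $X_i$ under $\mathrm P_t$. If $|t|$ is large, so is some $\gamma_p(t)$. The entries of $a_i$ are distinct, so by (8) the tilted law concentrates on the $p!(k-p)!\le(k-1)!$ arrangements with $y_p=0$. Thus $\lim_{T\to\infty}\inf_{|t|\ge T}K_i(t)\ge\log k$. Monotone convergence and the law of large numbers give (b).

For (c), fix $A$ with $\mathbb P(R_1\le A)>0$. Let $w_i$ be the difference of the first two observations in block $i$ if $R_i\le A$, and zero otherwise. When $R_i\le A$ and $|t|\le T$, every arrangement has tilted probability at least $c$. Comparing two arrangements which exchange these observations between places $j$ and $l$ gives
$$
|\mathrm E_te^{i\xi^TX_i}|^2\le1-c\{1-\cos((\xi_j-\xi_l)w_i)\}.
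$$
Some pair has $|\xi_j-\xi_l|\ge|\xi|/\sqrt k$. It is therefore enough to show that $b^{-1}\sum_i(1-\cos yw_i)\ge c\min(y^2,1)$ for $|y|\le b^7$.

For $|y|\le1/A$ this follows from the law of large numbers for $w_i^2$. For $|y|\ge1/A$ the expectation is bounded away from zero, by continuity and the Riemann–Lebesgue lemma. The average is $A$-Lipschitz in $y$, so Hoeffding's inequality on a grid of $O(b^7)$ points completes the bound on $\phi_t$. Letting $\xi\to0$ gives the lower bound on $V$, and (a) gives the upper bound. $\square$

From now on we work on the event of Lemma 2. Give $\lambda_n$ *weight* $n-2$ for $n\geq 3$, and add weights in products. The sequence $m_n$ is log-convex and $m_2\asymp1$. So a product of weight $j$ is $O(m_{j+2})$, and it is $O(m_3m_{j+1})$ if it has at least two factors. The same bounds hold with $\ell$ in place of $m$, even when the factors are evaluated at different points. Also $m_8\ge cb^{-3}$ and $\ell_{n+1}\le\epsilon_b\ell_n$.

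Write $t=\tau\theta$ with $|\theta|=1$, and let $\langle\cdot\rangle$ denote the uniform average over $\theta$. Since $K'(t)=V(t)t$, we have $K(t)=v^2/2$, where
$$
v=\tau B^{1/2},\qquad B=2\int_0^1w\,\theta^TV(wt)\theta\,dw,\qquad \frac{\partial v}{\partial\tau}=\frac{\theta^TV\theta}{B^{1/2}}\asymp1 .
$$
It follows that $(\det V)^{1/2}dt=g\,v^{d-1}dv\,d\theta$, where
$$
g=(\det V)^{1/2}B^{1-d/2}/(\theta^TV\theta)\asymp1.\tag{9}
$$
For a function $h(t)$ and $0\le s\le r_1$, let $[\![h]\!](s)=\langle gh\rangle$, evaluated at $v=s/\sqrt b$. In particular, $G_b(s):=G(s/\sqrt b)=[\![1]\!](s)$.

Changing the signs of both $s$ and $\theta$ leaves $t$ and $g$ unchanged, so $[\![h]\!]$ extends to a smooth even function when $h$ is smooth. Each differentiation in $s$ raises the weight by one. So, if $h$ is a polynomial of weight $j$ in the $\lambda_n$ with coefficients smooth in $V$,
$$
|[\![h]\!]^{(n)}(s)|\le C\ell_{n+j+2},\tag{10}
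$$
and $[\![h]\!]^{(n)}(0)$ is a fixed polynomial of weight $n+j$ in the tensors $\lambda_3(0),\lambda_4(0),\dots$.

We use the invariants of McCullagh (1987). With summation over repeated indices, and with $V^{jl}$ the entries of $V^{-1}$, these are
$$
\rho_4=\lambda_{jlmn}V^{jl}V^{mn},\quad \rho_{13}^2=\lambda_{jlm}\lambda_{j'l'm'}V^{jl}V^{j'l'}V^{mm'},\quad \rho_{23}^2=\lambda_{jlm}\lambda_{j'l'm'}V^{jj'}V^{ll'}V^{mm'}.
$$
Similarly, $\rho_6$ is the contraction of $\lambda_6$ with three copies of $V^{-1}$. The next lemma uses the standard method of tilting and smoothing, as in Robinson et al. (1990). We need its remainder in terms of the tilted moments, which may be unbounded.

**Lemma 3.** *Uniformly for $0\le u\le u_0$,*
$$
P(u)=\int_r^{r_1}f(s)[\![q]\!](s)\,ds+O(b^{-3}Q(r)),\qquad q=1+q_2+q_4+O(m_8).
$$
*Here $q_2=\frac18\rho_4-\frac18\rho_{13}^2-\frac1{12}\rho_{23}^2$, and $q_4+\frac1{48}\rho_6$ is a sum of products of weight $4$, each with at least two factors and with coefficients smooth in $V$.*

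*Proof.* Let $\tilde X=\bar X+b^{-6}Z$, where $Z$ is an independent standard normal vector in $H$. By Fourier inversion, its density at $\kappa'(t)$ is (1) multiplied by
$$
q(t)=(b/2\pi)^{d/2}(\det V)^{1/2}\int\phi_t(\xi)\exp\{b^{-10}(t+i\xi)^T(t+i\xi)/2\}\,d\xi .
$$
By Lemma 2(c), with error $O(b^{-3})$ we may restrict the integral to $|\xi|\le1$ and omit the exponential factor.

Put $z=\xi\sqrt b$ and $\nu=m_8^{1/6}=o(1)$. The region $|z|>\nu^{-1/3}$ contributes $O(\nu^6)$, again by Lemma 2(c). In the remaining region each factor of $\phi_t$ is within $\nu^{5/6}$ of one, so Taylor's theorem gives
$$
\log\phi_t(\xi)=-\tfrac12z^TVz+\sum_{n=3}^7\frac{i^n}{n!}\lambda_n[z^n]+O(\nu^6|z|^8).
$$
Since $|\lambda_n|\le C\nu^{n-2}$, the terms after the first are bounded. Expand their exponential and keep the terms of weight at most five. The remainder is at most $\nu^6$ times a fixed polynomial in $|z|$. Terms of odd weight integrate to zero, and the normal moments of the others give $1+q_2+q_4+O(\nu^6)$.

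It remains to remove the smoothing. By Lemma 2(b) and convexity, $\{\Lambda\le u_1^2/2\}$ lies in $\kappa'(\{|t|<T\})$. There the gradient of $\sqrt{2\Lambda}$ has length $|t|/\sqrt{2K}\le C$. So $U=\min(\sqrt{2\Lambda},u_1)$ is Lipschitz on $H$, and $|U(\tilde X)-U(\bar X)|\le Cb^{-5}$ except with probability $O(e^{-b^2/4})$. On $(0,r_1)$ the variable $\sqrt b\,U(\tilde X)$ has density $f[\![q]\!]\le Cf$. As $f(s)\le C(1+s)Q(s)$, a shift of $Cb^{-9/2}$ in $r$ changes its tail probability by $O(b^{-4}Q(r))$.

Finally, let $u'=(u_0+u_1)/2$. If $U(x)\ge u'$, let $\kappa'(t)$ be the point of the segment $[0,x]$ at which $U=u'$. Then $|t|\le T$ and $t^Tx-\kappa(t)\ge u'^2/2$. Both $\bar X$ and $\kappa'$ are bounded, by Lemma 2(a). Markov's inequality on a net of mesh $1/b$ therefore gives $\mathrm P(U(\bar X)\ge u')\le Cb^de^{-bu'^2/2}$. So the mass of $U(\tilde X)$ at $u_1$ is $O(b^{-3}Q(r))$. $\square$

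Integrating $f(G_b-1)$ by parts in Lemma 3 gives
$$
P-P_{LR}=\int_r^{r_1}fJ\,ds+O(b^{-3}Q(r)),\qquad J(s)=[\![q-1]\!](s)+(d-2)\frac{G_b(s)-1}{s^2}+\frac{G_b'(s)}s.\tag{11}
$$
This also holds at $r=0$, where the left side is zero. By (10), $|G_b-1|\le C\min(1,\ell_3s,\ell_4s^2)$ and $|J|\le C\ell_4=o(1)$. Hence $P\asymp P_{LR}\asymp Q(r)$.

For the other approximation, the substitution $s=r-y/r$ gives
$$
P_{BN}=Q(r)+\frac{f(r)}r\int_0^{\log G}(1-y/r^2)^{d-1}e^{y-y^2/(2r^2)}\,dy.\tag{12}
$$
Since $f(r)/r\le CQ(r)$, we obtain
$$
|P_{BN}/P_{LR}-1|\le Cr^{-2}\log^2G\le C\min(r^{-2},\ell_3^2,r^2\ell_4^2).\tag{13}
$$

We next expand (11) about the origin. For even $n$, put $\eta_n=\langle\lambda_n(0)[\theta^n]\rangle/n!$.

**Lemma 4.** *For each even $n\ge6$, uniformly for $0<u\le u_0$,*
$$
P-P_{LR}=\frac{f(r)}r\,p_n(r)+O\{(\ell_8+\ell_{n+2}r^{n-2})Q(r)\}.
$$
*Here $p_n$ is an even polynomial of degree at most $n-4$ with $p_n(0)=0$, and its coefficient of $r^{n-4}$ is*
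$$
\tfrac18(n-2)(n-4)(n+d-2)(n+d-4)\,\eta_n+O(\ell_3\ell_{n-1}).\tag{14}
$$

*Proof.* Expand $G_b$, $[\![q_2]\!]$ and $[\![q_4]\!]$ to degrees $n-2$, $n-4$ and $n-6$, respectively. By (10),
$$
J(s)=J_n(s)+O(\ell_8+\ell_{n+2}s^{n-2}),
$$
where $J_n$ is an even polynomial of degree at most $n-4$. Its coefficient of $s^{n-4}$ has weight $n-2$, so it is linear in $\lambda_n(0)$ up to an error $O(\ell_3\ell_{n-1})$.

To find the linear part, put $h(z)=\lambda_n(0)[z^n]/n!$. To first order in $h$, at $z=s\theta$,
$$
(\det V)^{1/2}=1+\tfrac12\nabla^2h,\quad \theta^TV\theta=1+\frac{n(n-1)h}{s^2},\quad B=1+\frac{2(n-1)h}{s^2},\quad q_2=\tfrac18\nabla^2\nabla^2h .
$$
The Laplacian commutes with spherical averaging, and $\langle h\rangle=\eta_ns^n$. So the linear terms of $G_b$ and $[\![q_2]\!]$ are, respectively,
$$
-\tfrac12(n-2)(n+d-2)\eta_ns^{n-2}\quad\text{and}\quad\tfrac18n(n-2)(n+d-2)(n+d-4)\eta_ns^{n-4}.\tag{15}
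$$
This calculation is valid for $n=4$ as well. Substitution in (11) shows that the coefficient of $s^{n-4}$ in $J_n$ is (14).

Now apply repeatedly the identity
$$
\int_r^\infty s^{2m}f=r^{2m-1}f(r)+(d+2m-2)\int_r^\infty s^{2m-2}f .
$$
It gives $\int_r^\infty fJ_n=r^{-1}f(r)p_n(r)+Q(r)\int_0^\infty fJ_n$, with $p_n$ as stated. The last integral is $O(\ell_8)$, by (11) at $r=0$. The integrals over $s>r_1$ are exponentially small relative to $Q(r)$. $\square$

Let $\chi_n$ be the coefficient of $y^n$ in the Taylor series of
$$
\Big\langle\log\Big(\frac1k\sum_je^{y\theta_j}\Big)\Big\rangle.\tag{16}
$$
This is the spherical average of the cumulant generating function of a block with one entry equal to one and the others zero.

**Lemma 5.** *For each even $n\ge6$, both $\ell_3\ell_{n-1}$ and $\eta_n-\chi_n\ell_n$ are $o_p(\ell_n+b^{-n/4})$.*

*Proof.* Finite variance gives $\omega:=b^{-1}\sum_iR_i^2\mathbf 1\{R_i>\log b\}=o_p(1)$. By Hölder's inequality, $\ell_3\le C\ell_n^{1/(n-2)}$ and
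$$
\ell_{n-1}\le\omega^{1/(n-2)}\ell_n^{(n-3)/(n-2)}+C(b^{-1/2}\log b)^{n-3}.
$$
Since $(b^{-1/2}\log b)^{n-2}=o(b^{-n/4})$, the first claim follows.

Let $z_i$ be the second largest of the $|\mu_j+e_{ij}|$ in block $i$. The largest differs from $R_i$ by at most $z_i$. The contribution of the block to $b^{n/2}\eta_n$ is a homogeneous polynomial of degree $n$ in the $\mu_j+e_{ij}$, equal to $\chi_nR_i^n$ when $z_i=0$. Therefore
$$
|\eta_n-\chi_n\ell_n|\le Cb^{-n/2}\sum_iz_i(R_i+z_i)^{n-1}.\tag{17}
$$
Before rescaling, $\mathbb Ez_1^4\le\sum_{j<l}\mathbb E(\mu_j+e_{1j})^2(\mu_l+e_{1l})^2<\infty$. So $\sum z_i^n\le(\max z_i)^{n-4}\sum z_i^4=o_p(b^{n/4})$. Hölder's inequality in (17) completes the proof. $\square$

## 6. Proofs of theorems of Section 3

**Proof of Theorem 1.** We estimate $J(s)$ uniformly for $u_*\le v=s/\sqrt b\le u_1$, where $|t|\asymp1$. By Lemma 1, the radial derivative $(t^T\nabla)V$ is bounded. So by (9), $G'(v)$ is bounded, and
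$$
J=[\![q-1]\!]+O(1/b).
$$

*Step 1: averages of the tilted moments.* Let $x_1,\dots,x_b$ be positive numbers, of which $N_m$ lie in $[2^m,2^{m+1})$ for each integer $m$. Then
$$
\sum_m2^{5m}N_m^2\le\sum_{i,i'}\min(x_i,x_{i'})^5\le\sum_{i,i'}\max(x_i,x_{i'})^2\min(x_i,x_{i'})^3\le C\sum_m2^{5m}N_m^2.\tag{18}
$$
For the last inequality put $c_m=2^{5m/2}N_m$. The third sum is at most $C\sum_{m\ge m'}2^{-(m-m')/2}c_mc_{m'}$, which is at most $C\sum c_m^2$.

Let $L_n(w)=b^{-n/2}\sum_i\min(R_i,1/w)^n$, a nonincreasing function of $w$. By Lemma 1, both $m_n(t)$ and $|(t^T\nabla)\lambda_n|$ are at most $CL_n(\gamma(\theta))$. The set $\{\theta:\gamma(\theta)\le w\}$ has measure at most $Cw$. Writing $L_n$ for $L_n(\gamma(\theta))$ inside averages, we get, for $n\ge3$,
$$
[\![L_n]\!]\le C\int_0^\infty L_n(w)\,dw\le Cb^{-1/2}\ell_{n-1}\le Cb^{-1/2},\qquad [\![L_3^2]\!]\le C\int_0^\infty L_3(w)^2dw\le CD_b.\tag{19}
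$$
The last inequality follows from (18), since a pair of ranges $R\ge R'$ contributes at most $\frac32b^{-3}R^2R'^3$ to the integral. Also $m_3m_5+m_8\le C\epsilon_b^2L_3^2$, so
$$
J=[\![q_2]\!]-\tfrac1{48}[\![\rho_6]\!]+o(D_b)+O(1/b).
$$

*Step 2: integration by parts on a level surface.* Let $Y(t)$ be a smooth vector field and put $h=t^TVY/(t^TVt)$. The field $Y-ht$ is orthogonal to $K'=Vt$. So its divergence integrates to zero over the region between any two level surfaces of $K$. Differentiating with respect to the level, and using $\operatorname{div}(ht)=dh+t^T\nabla h$, we obtain
$$
\big|[\![(\det V)^{-1/2}\operatorname{div}Y]\!]\big|\le C\,[\![\,|Y|+|(t^T\nabla)Y|\,]\!].\tag{20}
$$

Take $Y^n=b^{-1/2}(\det V)^{1/2}\lambda_{jlm}V^{jl}V^{mn}$. Differentiating its four factors in turn gives
$$
(\det V)^{-1/2}\operatorname{div}Y=\tfrac12\rho_{13}^2+\rho_4-\rho_{23}^2-\rho_{13}^2 .
$$
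The right side of (20) is at most $Cb^{-1/2}[\![L_3]\!]\le C/b$. Hence $[\![\rho_4]\!]=[\![\frac12\rho_{13}^2+\rho_{23}^2]\!]+O(1/b)$.

The corresponding field formed from $\lambda_5$ and three copies of $V^{-1}$ has $(\det V)^{-1/2}\operatorname{div}Y=\rho_6+O(m_3m_5)$. Hence $[\![\rho_6]\!]=o(D_b)+O(1/b)$. We conclude that
$$
J=-[\![\Psi]\!]+o(D_b)+O(1/b),\qquad \Psi=\tfrac1{16}\rho_{13}^2-\tfrac1{24}\rho_{23}^2.\tag{21}
$$
By (19), $|[\![\Psi]\!]|\le CD_b$. The form $\Psi$ is indefinite, so a lower bound needs more information on $\lambda_3$.

*Step 3: the third cumulant is nearly of rank one.* By symmetry we may restrict attention to $\theta_1\ge\dots\ge\theta_k$. For small $\delta>0$, let
$$
S_p(\delta)=\{\theta:\gamma_{p'}(\theta)\ge\delta\text{ for all }p'\ne p\}.
$$
Outside the union of these sets, two of the gaps $\gamma_p(\theta)$ are less than $\delta$. The part of this exceptional set where $\gamma(\theta)\le w$ has measure at most $C\delta w$; for $k=3$ the set is empty. As in (19), it contributes $O(\delta D_b)$ to both $[\![\Psi]\!]$ and $[\![|\lambda_3|^2]\!]$.

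Let $\theta\in S_p(\delta)$. In the notation of (8), put $y^*=\sum_{p'\ne p}y_{p'}$, so that $\mathrm E_t(y^*)^3\le C_\delta$. For $j\ne p,p+1$ we have $|x_j-a_{ij}|\le y^*$. The vectors $x$ and $a_i$ have the same entries, so the counting functions of the pairs $\{x_p,x_{p+1}\}$ and $\{a_{ip},a_{i,p+1}\}$ differ by at most $ky^*$ in $L^1$. That is,
$$
|\max(x_p,x_{p+1})-a_{ip}|+|\min(x_p,x_{p+1})-a_{i,p+1}|\le ky^*.\tag{22}
$$
Put $\Delta_{ip}=a_{ip}-a_{i,p+1}$, $I_i=\mathbf 1\{X_{ip}<X_{i,p+1}\}$ and $\pi_i=\mathrm E_tI_i$. Then $X_i=a_i-\Delta_{ip}I_i\mathbf n_p+O(y^*)$. The last term changes the third cumulant by at most $C_\delta(1+R_i^2)$. Summing over blocks and using $\ell_2\le C$ gives
$$
\lambda_3=-\zeta\,\mathbf n_p^{\otimes3}+O_\delta(b^{-1/2}),\qquad \zeta=b^{-3/2}\sum_i\Delta_{ip}^3\,\pi_i(1-\pi_i)(1-2\pi_i).\tag{23}
$$

For the tensor $\zeta\mathbf n_p^{\otimes3}$, both $\rho_{13}^2$ and $\rho_{23}^2$ equal $\zeta^2(\mathbf n_p^TV^{-1}\mathbf n_p)^3$. As $\frac1{16}>\frac1{24}$, it follows that $\Psi\ge c|\lambda_3|^2-C_\delta/b$ on $S_p(\delta)$. Thus
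$$
[\![\Psi]\!]\ge c\,[\![|\lambda_3|^2]\!]-C\delta D_b-C_\delta/b,\tag{24}
$$
where $c$ and $C$ do not depend on $\delta$.

*Step 4: a lower bound for the third cumulant.* Since $k\ge3$, the hyperplane $\theta_p=\theta_{p+1}$ meets the unit sphere at a point where all the other gaps are positive. So there is $\delta_0$, depending only on $k$, such that
$$
S_{pm}=\{\theta\in S_p(\delta_0):2^{-m}\le\gamma_p(\theta)<2^{1-m}\}
$$
has measure at least $c2^{-m}$ for all large $m$.

Conditioning on the entries of $X_i$ outside places $p$ and $p+1$ gives
$$
\pi_i=\mathrm E_t\big\{1+e^{\gamma_p(t)|X_{ip}-X_{i,p+1}|}\big\}^{-1}\le\tfrac12 .
$$
So every term of $\zeta$ is nonnegative. On $S_{pm}$, (22) gives $\pi_i=\{1+e^{\gamma_p(t)\Delta_{ip}}\}^{-1}+O(2^{-m})$.

Let $N_{pm}$ be the number of blocks with $2^m\le\Delta_{ip}<2^{m+1}$. For these blocks $\gamma_p(t)\Delta_{ip}\asymp1$ on $S_{pm}$. So there is a constant $m_0$ such that their $\pi_i$ are bounded away from $0$ and $\frac12$ when $m\ge m_0$. For such $m$, we have $\zeta\ge cb^{-3/2}2^{3m}N_{pm}$ on $S_{pm}$. By (23), for each $p$,
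$$
[\![|\lambda_3|^2]\!]\ge cb^{-3}\sum_m2^{5m}N_{pm}^2-C/b .
$$
The terms with $m<m_0$ have been included because their total is $O(1/b)$. Now apply (18) to $x_i=\max_p\Delta_{ip}\ge R_i/d$, for which $N_m\le\sum_pN_{pm}$. This gives $[\![|\lambda_3|^2]\!]\ge cD_b-C/b$.

Take $\delta$ small in (24), and note that $D_b\ge c/b$ with probability tending to one. By (21),
$$
cD_b-C/b\le-J\le CD_b .
$$
With (11) and (13), this proves (2).

If (3) holds, then $\mathbb E\min(R_1,R_2)^5<\infty$, so the terms of $D_b$ with $i\ne i'$ total $O_p(1/b)$. Also $x^{5/2}\bar F(x)$ is bounded, so the diagonal terms total $O_p(1/b)$ by (5). If (3) fails, then (7), the Glivenko–Cantelli theorem and Fatou's lemma give $bD_b\to\infty$ almost surely. $\square$

**Proof of Theorem 2.** Take $n=6$ in Lemma 4 and use (13). Both $\ell_8$ and $\ell_4^2$ are at most $\ell_3\ell_5$, so for fixed $r$,
$$
P-\hat P=rf(r)(d+2)(d+4)\eta_6+O(\ell_3\ell_5),\qquad \hat P=Q(r)+o(1).\tag{25}
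$$

To calculate $\chi_6$, let $Z$ be standard normal in $H$ and put $s_n=k^{-1}\sum_jZ_j^n$. Since $E|Z|^6=d(d+2)(d+4)$, the formula for a sixth cumulant gives
$$
720\,d(d+2)(d+4)\chi_6=E(s_6-15s_4s_2-10s_3^2+30s_2^3).
$$
The $Z_j$ have variances $d/k$ and covariances $-1/k$, and $|Z|$ is independent of $Z/|Z|$. Hence
$$
k^3Es_6=15d^3,\quad k^3Es_4s_2=3d^2(d+4),\quad k^3Es_3^2=6d(d-1),\quad k^3Es_2^3=d(d+2)(d+4).
$$
The expectation is therefore $60d(5-d)/k^3$, and
$$
(d+2)(d+4)\chi_6=\frac{6-k}{12k^3}.
$$
Lemma 5 and (25) now give (4). For $k\ne6$, the error is $O_p(1/b)$ if and only if $\sum R_i^6=O_p(b^2)$. By (5) and (6), this holds if and only if $x^3\bar F(x)$ is bounded.

Let $k=6$, so that $\chi_6=0$, and let $x^{8/3}\bar F(x)$ be bounded. By (5), $\ell_3\ell_5=O_p(b^{-3/8}b^{-5/8})=O_p(1/b)$. For $n=6$, the $i$th summand in (17) is at most $C\sum_{j\ne l}|\mu_j+e_{ij}|^5|\mu_l+e_{il}|$, whose square root has finite mean. The sum in (17) is at most the square of the sum of these roots, and so is $O_p(b^2)$. Thus $\eta_6=O_p(1/b)$, and (25) gives the result. $\square$

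**Proof of Theorem 3.** The bound $\mathcal E^*=O_p(\ell_4)$ follows from (11), (13) and $|J|\le C\ell_4$.

*The lower bound.* The function (16) is even, real analytic, nonconstant and bounded by $|y|$. So it is not a polynomial, and we may fix an even $n\ge6$ with $\chi_n\ne0$. We claim that, for $1\le r\le u_0\sqrt b$,
$$
|\mathcal E(u)|\ge c|p(r)|-C(\ell_6+\ell_{n+2}r^{n-2}),\tag{26}
$$
where $p$ is a polynomial of degree at most $n-4$ whose coefficient of $r^{n-4}$ has the form (14).

For $P_{LR}$ this follows from Lemma 4, since $Q(r)\asymp f(r)/r$. For $P_{BN}$, expanding the integrand of (12) to first order in $r^{-2}$ gives
$$
P_{BN}-P_{LR}=\frac{f(r)}r\{r^{-2}\Phi(G_b(r))+O(r^{-4}\log^2G)\},
$$
where $\Phi$ is a fixed smooth function with a double zero at $1$. The remainder is $O(\ell_4^2)=O(\ell_6)$. By (10), $\Phi(G_b(r))$ differs by $O(\ell_{n+2}r^n)$ from an even polynomial of degree at most $n-2$ with no constant term. Because of the double zero, the coefficient of $r^{n-2}$ is $O(\ell_3\ell_{n-1})$. So (26) holds in this case also.

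Suppose $M/b^{1/4}\to\infty$, and put $\epsilon=M/\sqrt b$. Then $\ell_n\ge\epsilon^n$ and $b^{-n/4}=o_p(\epsilon^n)$. By Lemma 5, the leading coefficient of $p$ is at least $c\ell_n$ in absolute value, with probability tending to one.

Let $\bar r=\delta/\epsilon$ for a small constant $\delta$. With probability tending to one, $[\bar r/2,\bar r]$ lies in the range of (26). By the equivalence of norms on polynomials of bounded degree,
$$
\max_{[\bar r/2,\bar r]}|p|\ge c\,\ell_n\bar r^{\,n-4}\ge c\,\delta^{n-4}\epsilon^4 .
$$
The two remainders in (26) satisfy
$$
\ell_{n+2}\bar r^{\,n-2}\le\delta^2\ell_n\bar r^{\,n-4},\qquad \ell_6\le\epsilon^4\omega+Cb^{-2}\log^4b=o_p(\epsilon^4),
$$
with $\omega$ as in Lemma 5. Taking $\delta$ small gives $\mathcal E^*\ge c\epsilon^4=cM^4/b^2$. By (6), $\mathcal E^*$ is not $O_p(1/b)$ when $x^4\bar F(x)$ is unbounded.

*Sufficiency.* Let $x^4\bar F(x)$ be bounded. By (5), outside an event of arbitrarily small probability we have $N(x)\le Cbx^{-4}$ for all $x$, with $C$ depending on that probability. Then $\ell_3^2\le C/b$ and $\ell_6\le Cb^{-3/2}$. By (11) and (13), it is enough to show that $|J|\le C/b$.

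Fix $v\in(0,u_1]$, and call a block small if $R_i\le1/v$ and large otherwise. The bound on $N$ gives
$$
\frac1b\sum_iR_i^3\le C,\qquad \frac1b\sum_{\rm small}R_i^5\le\frac Cv,\qquad \frac1b\sum_{\rm large}R_i^3\le Cv.\tag{27}
$$
Put $\Theta=b^{-1}\sum_{\rm small}\kappa_i^{(4)}(0)$ and $\eta=\langle\Theta[\theta^4]\rangle/24$. By (27), $v|\Theta|\le C$, and for $|t|\le Cv$,
$$
V(t)=\mathrm{Id}+O(v),\qquad \kappa'''(t)=\kappa'''(0)+\Theta[t]+O(v).
$$
Differentiate (9) along a ray. With error $O(v)$, the coefficients of $\partial V/\partial\tau$ and $\partial B/\partial\tau$ may be replaced by their values at the origin. The terms in $\kappa'''(0)$ are odd in $\theta$ and average to zero. The terms in $\Theta$ are given by the linear calculation (15) with $n=4$. Hence
$$
G'(w)=-2(d+2)\eta w+O(v),\qquad 0\le w\le v .
$$
So at $s=v\sqrt b$, the last two terms of $J$ in (11) total $\{-d(d+2)\eta+O(1)\}/b$.

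On the surface $K=v^2/2$, the small blocks contribute $\Theta+O(1)$ to $\kappa^{(4)}(t)$. By Lemma 1 and (27), the norm of the contribution of the large blocks has spherical average at most
$$
\frac Cb\sum_{\rm large}\int_0^\infty\min\Big(R_i,\frac1{vw}\Big)^4dw\le\frac C{bv}\sum_{\rm large}R_i^3\le C .
$$
Since $g=1+O(v)$ and $V=\mathrm{Id}+O(v)$ there,
$$
b\,[\![q-1]\!]=\tfrac18\Theta_{jjll}+O(1)=d(d+2)\eta+O(1).
$$
The terms in $\eta$ cancel, so $|J|\le C/b$ uniformly in $v$. $\square$

## References

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem.* Pitman, Boston.

Hu, Z., Robinson, J. and Wang, Q. (2012). Tail approximations for samples from a finite population with applications to permutation tests. *ESAIM Probab. Stat.* **16** 425–435.

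Ibragimov, I. A. (1966). On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. *Theory Probab. Appl.* **11** 559–579.

Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. *Ann. Statist.* **32** 2679–2711.

Kolassa, J. and Robinson, J. (2011). Saddlepoint approximations for likelihood ratio like statistics with applications to permutation tests. *Ann. Statist.* **39** 3357–3368.

McCullagh, P. (1987). *Tensor Methods in Statistics.* Chapman and Hall, London.

Niu, Z., Huang, Z., Ray Choudhury, J. and Katsevich, E. (2024). Saddlepoint approximations for plug-in resampling. arXiv:2407.08911.

Niu, Z., Ray Choudhury, J. and Katsevich, E. (2024). The saddlepoint approximation for averages of conditionally independent random variables. arXiv:2407.08915.

Robinson, J. (1982). Saddlepoint approximations for permutation tests and confidence intervals. *J. Roy. Statist. Soc. Ser. B* **44** 91–101.

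Robinson, J., Höglund, T., Holst, L. and Quine, M. P. (1990). On approximating probabilities for small and large deviations in $\mathbf R^d$. *Ann. Probab.* **18** 727–753.

Robinson, J., Ronchetti, E. and Young, G. A. (2003). Saddlepoint approximations and tests based on multivariate $M$-estimates. *Ann. Statist.* **31** 1154–1169.

Samonenko, I. and Robinson, J. (2015). A new permutation test statistic for complete block designs. *Ann. Statist.* **43** 90–101.

Wood, A. T. A. (2000). Bootstrap relative errors and sub-exponential distributions. *Bernoulli* **6** 809–834.
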